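# A Note on the V-Curve for the Regression on Order Statistics: A Limit Law and a Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras (2026) estimates a cumulative distribution function (cdf) and its density by a P-spline regression of $i/(n+1)$ on the order statistics, tuned by the V-curve. We determine what this rule selects. The setting is a positive, non-constant $C^3$ density on $[0,1]$, cubic splines with sufficiently many knots, and a bounded search interval whose lower end is a suitable power of $n$. The V-curve has a flat bottom at height $1/4$. The rule is consistent if and only if the V-curve of the true cdf does not go below this height on the search range, a condition which fails on a $C^1$-open and dense set of densities. When it holds, the selected parameter is of order $n^{-8/7}$, $n^{-8/11}$ or $n^{-8/13}$, according to the boundary behaviour of the density. It remains random in the limit, and its law is given by the argmin of a self-similar Gaussian process with drift. A rule read from the same plot is consistent for all densities in the class, and comes within 12% of the asymptotically optimal parameter for the cdf.

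*2020 Mathematics Subject Classification.* 62G07, 62G08, 62G20, 62G30.

*Key words and phrases.* Order statistics, P-splines, V-curve, L-curve, correlated errors, smoothing parameter selection.

## 1. Introduction and outline

Faugeras (2026) writes the estimation of a continuous cdf $F$ as the regression problem
$$\frac{i}{n+1}=F(X_{(i)})+\epsilon_i,\qquad i=1,\dots,n,$$
whose errors are small but strongly correlated. He fits it by P-splines and finds that cross-validation fails. He recommends instead the V-curve of Frasso and Eilers (2015). In his example, cross-validation selects $0.015$, the V-curve selects $81$, and the best value is $158$. He concludes that the V-curve undersmooths slightly but finds the right order of magnitude.

This raises a simple question: what does the V-curve select in this regression when $n$ is large? We answer it for smooth positive densities on a compact interval. The V-curve does not balance bias against variance. It is asymptotically flat over a long range of parameters, and the random fluctuations of the residual sum of squares decide where its minimum falls. This produces unusual rates and a non-degenerate limit law. It also produces a sharp threshold, since any dip of the noise-free curve below the flat part captures the minimum.

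Section 2 sets up the problem and reviews related works. Section 3 gives the limit law and the threshold. Section 4 compares the V-curve with the optimal parameter and proposes a correction. Section 5 concludes. The proofs are in Appendix A.

## 2. The V-curve for the regression on order statistics

### 2.1. Basic framework

Let $X_1,\dots,X_n$ be i.i.d. with cdf $F$, density $f$ and empirical cdf $F_n$. Let $\mathcal F$ be the set of non-constant densities in $C^3[0,1]$ which are positive on $[0,1]$. The norms of $L^2(dF)$, $L^2(dF_n)$ and $L^2(dx)$ are written $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_2$. We set $I_p:=\int_0^1f^p$.

For a smoothing parameter $\lambda=h^4$, the estimator is
$$\hat F_h:=\arg\min_{G\in\mathcal S}\Big\{\frac1n\sum_{i=1}^n\Big(\frac i{n+1}-G(X_{(i)})\Big)^2+h^4J(G)\Big\}.\tag{1}$$
We treat two versions together.

- **P-splines** (Eilers and Marx, 1996). Here $\mathcal S$ consists of the cubic splines on $K$ equal subintervals of $[0,1]$, and $J(G)=K^3\sum_j(\beta_{j+1}-2\beta_j+\beta_{j-1})^2$, where the $\beta_j$ are the B-spline coefficients. The parameter used by Faugeras is $nK^3\lambda$.
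- **Smoothing splines**, denoted by $K=\infty$. Here $\mathcal S=H^2[0,1]$ and $J(G)=\|G''\|_2^2$.

Let $R_n(h)$ be the mean squared residual of $\hat F_h$, and let $P_n(h):=J(\hat F_h)$. The L-curve is the plot of $(\log R_n,\log P_n)$. The V-curve is its speed:
$$V_n:=\sqrt{\rho_n^2+\theta_n^2},\qquad \rho_n:=\frac{d\log R_n}{d\log\lambda},\qquad\theta_n:=-\frac{d\log P_n}{d\log\lambda}.$$
We use derivatives, where software uses differences on a fine grid. The rule selects the smallest minimiser $\hat h$ of $V_n$ on an interval $\mathcal H_n$, and we put $\hat\lambda=\hat h^4$.

**Assumption (A).**

i) $f\in\mathcal F$.

ii) $\mathcal H_n=[n^{-\gamma},\bar h]$, with fixed $2/7<\gamma<1$ and $0<\bar h<\infty$.

iii) $n^{\gamma+1/12}\le K\le\infty$.

Some lower end is necessary. If the spline space cannot interpolate the data, then $V_n(h)\to0$ as $h\to0$.

The noise-free counterpart of (1) is
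$$S_hY:=\arg\min_{G\in H^2}\big\{\|Y-G\|^2+h^4\|G''\|_2^2\big\},\qquad T_h:=\mathrm{Id}-S_h .$$
Define $\rho_F,\theta_F,V_F$ as above from $B(h):=\|T_hF\|^2$ and $P_F(h):=\|(S_hF)''\|_2^2$. Finally, set
$$v_F:=\inf_{0<h\le\bar h}V_F(h).$$

### 2.2. Discussion

The following heuristic explains the results. The errors are locally Brownian, so that
$$R_n\approx c\,h/n+B(h),\qquad P_n\approx\|f'\|_2^2+c'/(nh^3).$$
Suppose that $B(h)\asymp h^{2s}$. For $n^{-1/3}\ll h\ll n^{-1/(2s-1)}$, the penalty is almost constant and $R_n$ is proportional to $\lambda^{1/4}$. Hence $V_n\approx1/4$ on this whole range, whatever $F$ is.

The residual behaves as a sum of about $1/h$ independent terms. The flat part therefore carries fluctuations of size $\sqrt h$, while the bias lifts it by about $nh^{2s-1}$. The minimum should occur where these two are comparable, that is, at $h\asymp n^{-2/(4s-3)}$.

### 2.3. Related works

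- Local polynomial regression of $F_n(X_i)$ on $X_i$ was studied by Cattaneo, Jansson and Ma (2020, 2024), with plug-in bandwidths. For kernel estimators of the cdf, Altman and Léger (1995) analyse a failure of leave-one-out selection, and Bowman, Hall and Prvan (1998) give an asymptotically optimal selector. Risk expansions like Proposition 4.1 go back to Azzalini (1981).
- The maximum curvature rule for the L-curve (Hansen, 1992) can fail to converge (Hanke, 1996; Vogel, 1996). The closest work on the V-curve is that of Kindermann and Raik (2020). They express it as a weighted form of a simplified L-curve functional, and prove error bounds for the simplified rules under deterministic conditions on the noise. We know of no earlier limit distribution or exact consistency criterion for the V-curve.
- Our proofs use the equivalent kernel of Silverman (1984). The dependence of the bias on the boundary derivatives is due to Rice and Rosenblatt (1983).

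## 3. Asymptotic analysis

### 3.1. Preliminaries

Each $f\in\mathcal F$ falls in one of three cases, which define constants $s$ and $b>0$. The sums run over $e\in\{0,1\}$.

| Case | Condition | $s$ | $b$ |
|---|---|---|---|
| (a) | $f'\ne0$ at some endpoint | $5/2$ | $\frac{\sqrt2}4\sum f'(e)^2f(e)^{-1/4}$ |
| (b) | $f'=0$ at both endpoints, $f''\ne0$ at some | $7/2$ | $\frac{3\sqrt2}4\sum f''(e)^2f(e)^{-3/4}$ |
| (c) | $f'=f''=0$ at both endpoints | $4$ | $\int(f''')^2/f$ |

**Lemma 3.1.** *For $f\in\mathcal F$ and $h\to0$, one has $B(h)\sim bh^{2s}$, $\rho_F(h)\to s/2$ and $\theta_F(h)\to0$.*

For a standard Brownian motion $W$, define
$$\mathbb G(u):=u\int_0^\infty\Gamma(u\omega)\,dW(\omega),\qquad\Gamma(\omega):=\frac{\omega^6(7-\omega^4)}{(1+\omega^4)^3},\qquad u>0.$$
This Gaussian process has smooth paths and is self-similar of index $1/2$.

**Lemma 3.2.** *Almost surely, $\mathbb G(u)+u^{2s-1}$ attains its infimum over $(0,\infty)$ at a unique point $U_s$, and this infimum is negative. The law of $U_s$ has no atom.*

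We also set
$$\nu:=\frac3{8\sqrt2},\qquad\alpha:=\nu I_{7/4},\qquad\tau:=\sqrt{\frac{2I_{13/4}}\pi},\qquad h_n:=\Big(\frac{\tau}{(2s-1)\,b\,n}\Big)^{2/(4s-3)}.$$

### 3.2. The limit law

**Theorem 3.3.** *Assume (A).*

*i) If $v_F\ge1/4$, then*
$$\hat h/h_n\xrightarrow{d}U_s .$$

*ii) If $v_F<1/4$, there is $c>0$ such that $\mathbb P\big(\hat h>c\text{ and }\|\hat F_{\hat h}-F\|>c\big)\to1$.*

Two features deserve comment.

i) In the first case, $\hat\lambda$ is of exact order $n^{-8/7}$, $n^{-8/11}$ or $n^{-8/13}$ in cases (a), (b), (c). Its relative variability does not vanish. Up to scale, its limit law depends on $F$ only through $s$, and does not depend on $K$, $\gamma$ or $\bar h$.

ii) In the second case, the estimator is inconsistent even for the cdf.

The randomness of $\hat h$ passes to the error of the density estimate.

**Corollary 3.4.** *Assume (A) and $v_F\ge1/4$. Then*
$$\sqrt n\,\|\hat F_{\hat h}-F_n\|_\infty\xrightarrow{P}0,\qquad nh_n\|\hat F_{\hat h}'-f\|_2^2\xrightarrow{d}\frac{\nu I_{5/4}}{U_s}.$$
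*Thus, under (A), $\hat F_{\hat h}$ is consistent if and only if $v_F\ge1/4$.*

### 3.3. The threshold

Both alternatives of Theorem 3.3 occur.

**Proposition 3.5.**

*i) For each $f\in\mathcal F$, one has $v_F\ge1/4$ if $\bar h$ is small enough.*

*ii) For each $\bar h$, the set $\{f\in\mathcal F:v_F<1/4\}$ is open and dense in $\mathcal F$ for the $C^1$ norm.*

*iii) If $f\in\mathcal F\cap C^5$ is in case (c) and $\|f\|_\infty\|(f'''/f)''\|_2^2\le49\pi^4b$, then $v_F\ge1/4$ for every $\bar h$.*

For example, iii) applies to $f(x)\propto1+c\int_0^xy^2(1-y)^2dy$ for small $c\ne0$, since the left side divided by $b$ tends to $720$ as $c\to0$. The densities constructed for ii) carry a small, rapid ripple. The V-curve treats it as noise, however large the sample.

## 4. The optimal parameter and a corrected rule

### 4.1. The optimal parameter for the cdf

**Proposition 4.1.** *Assume (A). Uniformly for $hn^{1/(2s-1)}$ in compact subsets of $(0,\infty)$,*
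$$\mathbb E\|\hat F_h-F\|^2=\frac1{6n}-\frac{5\alpha h}{3n}+bh^{2s}+o\Big(\frac hn\Big).$$

The leading terms are minimised at $h_n^*:=(5\alpha/(6sbn))^{1/(2s-1)}$. We call $\lambda_n^*:=(h_n^*)^4$ the asymptotically optimal parameter.

When the V-curve is consistent, $\hat\lambda/\lambda_n^*$ is of order $n^{-1/7}$, $n^{-2/33}$ or $n^{-4/91}$. So the V-curve always undersmooths and misses the right order. In case (c), however, the missing factor is only $200^{-4/91}\approx0.79$ at $n=200$, which a simulation would hardly reveal.

### 4.2. The half-slope rule

Since the height of the flat part is known, one can stop when the residual leaves it. Define
$$\tilde h:=\min\{h\in\mathcal H_n:\rho_n(h)\ge1/2\},\qquad\tilde\lambda:=\tilde h^4,$$
with $\tilde h=\bar h$ if the set is empty. This needs no pilot estimate and no knowledge of $s$.

**Theorem 4.2.** *Assume (A), with no condition on $v_F$. Then*
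$$\frac{\tilde\lambda}{\lambda_n^*}\xrightarrow{P}\Big(\frac{3s}{5(s-1)}\Big)^{4/(2s-1)},\qquad\|\hat F_{\tilde h}'-f\|_2^2=O_p\big(n^{-(2s-2)/(2s-1)}\big).$$
*The limit equals $1$ in case (a), about $0.89$ in case (b), and about $0.88$ in case (c).*

Table 1 collects the rates. In each case the density estimate improves on the V-curve by a power of $n$.

**Table 1.** Orders of magnitude under (A). The V-curve columns assume $v_F\ge1/4$. The last column is an upper bound.

| Case | $\hat\lambda$ | $\lambda_n^*$ and $\tilde\lambda$ | $\lVert\hat F'_{\hat h}-f\rVert_2^2$ | $\lVert\hat F'_{\tilde h}-f\rVert_2^2$ |
|---|---|---|---|---|
| (a) | $n^{-8/7}$ | $n^{-1}$ | $n^{-5/7}$ | $n^{-3/4}$ |
| (b) | $n^{-8/11}$ | $n^{-2/3}$ | $n^{-9/11}$ | $n^{-5/6}$ |
| (c) | $n^{-8/13}$ | $n^{-4/7}$ | $n^{-11/13}$ | $n^{-6/7}$ |

## 5. Conclusion

In the regression on order statistics, the noise fixes the slope of the log-residual at $1/4$. This makes the minimum of the V-curve a poor landmark, and makes the first departure from that slope a good one.

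Our results are asymptotic and require a density bounded away from zero on a compact interval. They cover truncated Gaussian laws, but not the Gaussian example of Faugeras (2026) itself. Unbounded supports and a fixed number of knots are not treated.

## Appendix A. Proofs

### A.1. Conventions

Constants $c,C$ may depend on $f,\gamma,\bar h$. We write $D:=h\,d/dh$, so that $\rho_n=DR_n/(4R_n)$.

**Spectral form.** Diagonalising the ridge problem (1) gives
$$R_n=R_0+\sum_kt_k^2z_k^2,\qquad h^4P_n=\sum_kt_k(1-t_k)z_k^2,\qquad t_k=\frac{h^4\mu_k}{1+h^4\mu_k},$$
where $R_0\ge0$, $z_k$ and $\mu_k>0$ do not depend on $h$. The same formulas hold for $(B,P_F)$ with $R_0=0$. There, $\mu_1\le\mu_2\le\cdots$ are the positive eigenvalues of $A:=f^{-1}d^4/dx^4$, with boundary conditions $G''=G'''=0$, and the $z_k$ are the coefficients of $F$. Since $Dt_k=4t_k(1-t_k)$, both pairs satisfy
$$|D^jR|\le C_jR,\qquad DR=-h^4DP,\qquad0\le\rho\le2,\qquad\theta=\frac{\rho R}{h^4P}.\tag{2}$$

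**Energy norm.** Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(dF)$. Put $a_h(G,g):=\langle G,g\rangle+h^4\int G''g''$ and $|g|_h^2:=a_h(g,g)$. Then $a_h(S_hY,g)=\langle Y,g\rangle$ for all $g\in H^2$, and $|S_hY|_h\le\|Y\|$. The Sobolev inequalities on intervals of length of order $h$ give
$$h\|g'\|_2+h^{1/2}\|g\|_\infty+h^{3/2}\|g'\|_\infty\le C|g|_h,\qquad h\le\bar h.\tag{3}$$
We repeatedly use that $|g|_h=\sup\{a_h(g,g_1):|g_1|_h=1\}$.

**Stochastic domination.** Following Erdős, Knowles and Yau (2013), write $Z\prec\phi$, or $Z=O_\prec(\phi)$, if for all $\varepsilon,p>0$,
$$\mathbb P\big(|Z(h)|>n^\varepsilon\phi(h)\text{ for some }h\in\mathcal H_n\big)=O(n^{-p}).$$
A quantity is *polynomially small* if it is $O(n^{-c})$ on $\mathcal H_n$.

A polynomial of degree at most two in Gaussian variables has all its $L^p$ norms bounded by constants times its $L^2$ norm. For such variables, a pointwise $L^2$ bound yields a $\prec$ bound on any grid of polynomial size. It extends to all of $\mathcal H_n$ for the variables below, which are Lipschitz in $h$ with constants $\prec n^C$, by $DT_h=4T_hS_h$ and (3).

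### A.2. Deterministic estimates

Put $c_y:=f(y)^{-1/4}$.

*Proof of Lemma 3.1.* Integration by parts gives
$$a_h(T_hF,g)=h^4\int F''g''=h^4\big[f'g'-f''g\big]_0^1+h^4\int f'''g.\tag{4}$$
By (3), the three terms on the right are at most $Ch^{5/2}|g|_h$, $Ch^{7/2}|g|_h$ and $Ch^4|g|_h$. Hence
$$|T_hF|_h\le Ch^s.\tag{5}$$

In case (c), $F$ lies in the domain of $A$. Therefore $h^{-4}T_hF=(1+h^4A)^{-1}AF\to f'''/f$ in $L^2(dF)$, which gives $B(h)\sim bh^8$.

In cases (a) and (b), let $j=s-1/2\in\{2,3\}$. With $v=x/\sqrt2$, set
$$\phi_2(x)=e^{-v}(\cos v-\sin v),\qquad\phi_3(x)=\sqrt2e^{-v}\cos v.$$
Both solve $\phi''''=-\phi$. The values of $(\phi'',\phi''')$ at $0$ are $(1,0)$ and $(0,1)$. Their squared integrals over $(0,\infty)$ are $\sqrt2/4$ and $3\sqrt2/4$. Define
$$r_0(x)=(hc_0)^jF^{(j)}(0)\,\phi_j\Big(\frac x{hc_0}\Big),\qquad r_1(x)=(-hc_1)^jF^{(j)}(1)\,\phi_j\Big(\frac{1-x}{hc_1}\Big).$$
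Then $h^4r_e''''=-f(e)r_e$, so
$$a_h(r_e,g)=\int(f-f(e))r_eg+h^4\big[r_e''g'-r_e'''g\big]_0^1.$$
The integral is $O(h^{s+1})\|g\|$. The sum of the two brackets reproduces the leading term of (4), up to exponentially small terms. Hence $|T_hF-r_0-r_1|_h\le Ch^{s+1/2}$. Since $\|r_0+r_1\|^2\sim bh^{2s}$, we get $B(h)\sim bh^{2s}$.

The functions $u\mapsto B(hu)/(bh^{2s})$ converge locally uniformly to $u^{2s}$. Their second derivatives are locally bounded by (2), so their first derivatives converge too. This gives $\rho_F\to s/2$. Finally, (5) gives $P_F\to\|f'\|_2^2>0$, and (2) gives $\theta_F\to0$. ∎

Now let
$$\psi(x):=\tfrac12\operatorname{sgn}(x)e^{-|x|/\sqrt2}\cos(x/\sqrt2),\qquad\Psi:=\mathbb 1_{[0,\infty)}-\psi,$$
with $\operatorname{sgn}(0)=1$. Then $\Psi''''=\psi$, and $\Psi'$ is Silverman's kernel, with Fourier transform $1/(1+\omega^4)$. Direct computation gives
$$\int\psi^2=\int(\Psi')^2=\nu,\qquad\int(\Psi'')^2=\frac\nu3,\qquad|\hat\psi(\omega)|^2=\frac{t(\omega)^2}{\omega^2},\quad t(\omega):=\frac{\omega^4}{1+\omega^4}.$$
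For $y\in(0,1)$, put $\mathbb 1_y:=\mathbb 1_{[y,1]}$, $\psi_y(x):=\psi\big((x-y)/(hc_y)\big)$ and $\Psi_y:=\mathbb 1_y-\psi_y$.

**Lemma A.1.** *Let $e_y:=S_h\mathbb 1_y-\Psi_y=\psi_y-T_h\mathbb 1_y$. Then $|e_y|_h\le C\sqrt h\,p_y$, where $p_y:=h+e^{-c\min(y,1-y)/h}$. Moreover,*
$$\int\|T_h\mathbb 1_y\|^2dF(y)=\alpha h+O(h^2),\qquad h^4\!\int\|(S_h\mathbb 1_y)''\|_2^2\,dF(y)=\frac{\alpha h}3+O(h^2),\tag{6}$$
$$\int\|(S_h\mathbb 1_y)'\|_2^2\,dF(y)=\frac{\nu I_{5/4}}h+O(1),\qquad\sup_x\int(T_h\mathbb 1_y)(x)^2dF(y)\le Ch.\tag{7}$$

*Proof.* Since $h^4\Psi_y''''=f(y)\psi_y$, integration by parts gives
$$a_h(e_y,g)=\int(f-f(y))\psi_yg-h^4\big[\Psi_y''g'-\Psi_y'''g\big]_0^1.$$
The integral is at most $Ch^{3/2}\|g\|$. By (3), the last term is at most $C\sqrt h\,e^{-c\min(y,1-y)/h}|g|_h$. This proves the bound on $e_y$.

By a change of variables, $\|\psi_y\|^2$, $h^4\|\Psi_y''\|_2^2$ and $h^2\|\Psi_y'\|_2^2$ equal $\nu hf(y)^{3/4}$, $\frac\nu3hf(y)^{3/4}$ and $\nu hf(y)^{1/4}$, up to $O(hp_y)$. By (3), adding $e_y$ changes each of them by $O(hp_y)$, and $\|e_y\|_\infty\le Cp_y$. It remains to integrate in $y$, using $\int(p_y+p_y^2)\,dy\le Ch$. ∎

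### A.3. A Gaussian model

By Komlós, Major and Tusnády (1975), one can construct, for each $n$, the sample and a Brownian bridge $\mathbb B$ such that
$$\mathbb P\big(\|n(F_n-F)-\sqrt n\,\mathbb B\circ F\|_\infty>C\log n+x\big)\le Ce^{-cx}.$$
Enlarging the probability space, write $\mathbb B\circ F=\xi-\xi(1)F$, where $\xi(x)=\int_0^x\sqrt f\,dw$ and $w$ is a Brownian motion. Put
$$Y:=F+n^{-1/2}\xi,\qquad\zeta:=1-n^{-1/2}\xi(1).$$
Then
$$\|F_n-\zeta Y\|_\infty\prec1/n,\qquad\zeta-1\prec n^{-1/2}.\tag{8}$$

For a symmetric kernel $M$, let $\mathcal Q(M)$ be its double Wiener integral with respect to $w$. Its variance is $2\|M\|_{HS}^2$, where $HS$ denotes the Hilbert–Schmidt norm. Define
$$M_h(y,z):=h^{-1}\sqrt{f(y)f(z)}\,\langle\psi_y,\psi_z\rangle,\qquad N(h):=\mathcal Q(M_h).$$

**Lemma A.2.** *For all $j\ge0$, $p\ge1$ and $h\le\bar h$,*
$$\mathbb E\sup_{[h/2,h]}|D^jN|^p\le C_{j,p}h^{p/2}.\tag{9}$$
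*In particular, $D^jN\prec\sqrt h$. Moreover, $h_n^{-1/2}DN(h_nu)$ converges in law to $\tau\mathbb G(u)$, in $C[1/L,L]$ for every $L>1$.*

*Proof.* The functions $(x\,d/dx)^j\psi$ are bounded and decay exponentially. Hence
$$|D^jM_h(y,z)|\le C_je^{-c|y-z|/h}.\tag{10}$$
Thus $D^jM_h$ has Hilbert–Schmidt norm $O(\sqrt h)$ and, by Schur's test, operator norm $O(h)$. The first bound, together with $\sup|\phi|\le C\int(|\phi|+|D\phi|)\,dh/h$ on $[h/2,h]$, gives (9). With $j=1,2$, (9) also gives tightness.

Let $h=h_nu$ and $z=y+h_nv$. Then $DM_h(y,z)$ converges to
$$u\frac{\partial}{\partial u}\Big[\frac{f(y)^2}u\int_{\mathbb R}\psi\Big(\frac x{uc_y}\Big)\psi\Big(\frac{x-v}{uc_y}\Big)dx\Big].$$
Since $\omega t'=4t(1-t)$ and $t^2(7-8t)=\omega^2\Gamma$, the Fourier transform of this function of $v$ is
$$u\frac\partial{\partial u}\Big[\frac{f(y)^2\,t(uc_y\omega)^2}{u\,\omega^2}\Big]=f(y)^2c_y^2\,u\,\Gamma(uc_y\omega).$$
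By (10), dominated convergence and Plancherel's identity, the covariance of $h_n^{-1/2}DN(h_n\cdot)$ at $(u,u')$ tends to
$$\frac2\pi\int_0^1f(y)^4c_y^3\,dy\;\cdot\;uu'\int_0^\infty\Gamma(u\omega)\Gamma(u'\omega)\,d\omega .$$
This is the covariance of $\tau\mathbb G$.

Any finite linear combination of values of the process has the form $\sum_k\ell_k(Z_k^2-1)$, with independent standard Gaussian $Z_k$. Here $\sum\ell_k^2$ converges and $\max|\ell_k|=O(\sqrt{h_n})$. Lyapunov's theorem gives the Gaussian limit. ∎

From now on, put
$$m(h):=\frac{nB(h)}h\asymp nh^{2s-1},\qquad\sigma^2:=\frac hn(1+m).$$

**Lemma A.3.** *One has*
$$\|T_hY\|^2=\frac hn\Big(\alpha+N+m+O_\prec\big(h+\sqrt{hm}\big)\Big),\tag{11}$$
$$h\|(S_h\xi)'\|_2^2=\nu I_{5/4}+O_\prec(\sqrt h),\qquad\|T_h\xi\|_\infty\prec\sqrt h.\tag{12}$$

*Proof.* Since $\xi=\int\mathbb 1_y\sqrt{f(y)}\,dw(y)$, we have $T_h\xi=\int\sqrt{f(y)}\,T_h\mathbb 1_y\,dw(y)$. Let $\mathcal K$ and $\mathcal K_0$ be the operators from $L^2(dy)$ to $L^2(dF)$ with kernels $\sqrt{f(y)}\,T_h\mathbb 1_y(x)$ and $\sqrt{f(y)}\,\psi_y(x)$.

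Schur's test gives $\|\mathcal K_0\|_{op}\le Ch$, and Lemma A.1 gives $\|\mathcal K-\mathcal K_0\|_{HS}\le Ch$. Hence $\|\mathcal K\|_{op}\le Ch$ and $\|\mathcal K^*\mathcal K-\mathcal K_0^*\mathcal K_0\|_{HS}\le Ch^2$. The kernel of $\mathcal K_0^*\mathcal K_0$ is $hM_h$. By (6),
$$\|T_h\xi\|^2=\|\mathcal K\|_{HS}^2+\mathcal Q(\mathcal K^*\mathcal K)=\alpha h+hN+O_\prec(h^2).$$
The cross term $\langle T_hF,T_h\xi\rangle$ is centred Gaussian, with standard deviation at most $\|\mathcal K\|_{op}\sqrt B\le Ch\sqrt B$. This proves (11).

In the same way, the operator with kernel $\sqrt{f(y)}(S_h\mathbb 1_y)'(x)$ has operator norm $O(1)$, and its squared Hilbert–Schmidt norm is given by (7). So $\|(S_h\xi)'\|_2^2$ has variance $O(1/h)$, which gives the first part of (12).

By (7), $T_h\xi(x)$ is centred Gaussian with variance $O(h)$. A grid in $x$, the Hölder continuity of $\xi$ and (3) give the second part. ∎

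### A.4. Return to the sample

Put
$$\eta:=(nh)^{-1/4},\qquad\epsilon:=\eta+(Kh)^{-2}.$$
By (A), $\epsilon$ is polynomially small, and $\epsilon\le2n^{-1/6}$ when $h\ge n^{-1/3}$.

**Lemma A.4.** *One has*
$$|\hat F_h/\zeta-S_hY|_h\prec\epsilon\sigma,\qquad R_n/\zeta^2=\|T_hY\|^2+O_\prec(\epsilon\sigma^2).$$
*For fixed $h_\circ>0$, one also has $P_n=P_F+O_\prec(n^{-1/6})$ on $[h_\circ,\bar h]$.*

*Proof.* Write $G=S_hY$ and $r=T_hY$. By (11), $\|r\|\prec\sigma$.

*Step 1: the design.* Cut $[0,1]$ into $\lceil\sqrt{n/h}\,\rceil$ equal cells $E_j$, of length $\ell\asymp h\eta^2$. Only polynomially many such partitions occur. Bernstein's inequality gives $\max_j|F_n(E_j)/F(E_j)-1|\prec\eta$.

For a continuous $\phi$, set
$$\Omega(\phi)^2:=\ell\sum_j(\operatorname{osc}_{E_j}\phi)^2,\qquad[\phi]:=\|\phi\|+\Omega(\phi)/\eta.$$
Replacing $\phi$ by its value at one point of each cell changes it by at most $C\Omega(\phi)$, in both $L^2(dF)$ and $L^2(dF_n)$. Hence, simultaneously for all continuous $\phi,\chi$,
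$$\langle\phi,\chi\rangle_n-\langle\phi,\chi\rangle\prec\eta\,[\phi]\,[\chi].\tag{13}$$

For $g\in H^2$ we have $\Omega(g)\le\ell\|g'\|_2$, so $[g]\le C|g|_h$ by (3). Now decompose $r=T_hF-n^{-1/2}S_h\xi+n^{-1/2}\xi$. By (3), (5) and (12), the first two terms have $\Omega\prec\eta^2\sigma$. By the Brownian modulus of continuity, the third has $\Omega\prec\sqrt{\ell/n}\le C\eta\sigma$. Thus $[r]\prec\sigma$.

*Step 2: the knots.* If $K=\infty$, put $G_K=G$. Otherwise, let $\delta=1/K$ and let $G_K$ be the natural cubic spline interpolating $G$ at the knots.

The function $G$ satisfies $h^4G''''=fr$, with $G''=G'''=0$ at both ends. The function $G_K''$ is the $L^2(dx)$ projection of $G''$ on the continuous piecewise linear functions vanishing at the ends. Let $\Lambda$ be the piecewise linear interpolant of $G''$. The Poincaré inequality on each knot interval gives
$$\|G''-G_K''\|_2\le\|G''-\Lambda\|_2\le\delta^2\|G''''\|_2,\qquad\|G-G_K\|_2\le\delta^4\|G''''\|_2.$$

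For $g\in\mathcal S$, the function $g''$ is piecewise linear, and
$$J(g)=\delta\sum_{j=0}^Kg''(j\delta)^2=\|g''\|_2^2+\frac{\delta^2}6\|g'''\|_2^2+\frac\delta2\big(g''(0)^2+g''(1)^2\big).$$
Let $J(\cdot,\cdot)$ be the associated bilinear form. Its endpoint term vanishes when one argument is $G_K$. Since $g'''$ is piecewise constant,
$$\int G_K'''g'''=\int(G_K''-\Lambda)'g'''-\int G''''g''.$$
A continuous piecewise linear function $\phi$ satisfies $\|\phi'\|_2\le C\|\phi\|_2/\delta$. Applying this to both factors of the first integral on the right, and using $\|G''''\|_2\le C\|r\|/h^4$, we obtain
$$|G-G_K|_h\le C\epsilon\|r\|,\qquad h^4\Big|J(G_K,g)-\int G''g''\Big|\le C\epsilon\|r\|\,|g|_h.\tag{14}$$

*Step 3: comparison.* By (8), the responses divided by $\zeta$ are $Y(X_{(i)})+q_i$, with $\max|q_i|\prec1/n\le C\eta\sigma$. Let $d:=\hat F_h/\zeta-G_K\in\mathcal S$. The normal equations of (1), together with $\langle r,d\rangle=h^4\int G''d''$, give
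$$\|d\|_n^2+h^4J(d)=\big(\langle r,d\rangle_n-\langle r,d\rangle\big)+\langle q+G-G_K,d\rangle_n+h^4\Big(\int G''d''-J(G_K,d)\Big).$$
By (13) and (14), the right side is $O_\prec(\epsilon\sigma|d|_h)$. By (13) and $J(d)\ge\|d''\|_2^2$, the left side is at least $\frac12(\|d\|^2+h^4J(d))\ge\frac12|d|_h^2$, outside an event of probability $O(n^{-p})$ for every $p$. Therefore
$$|d|_h+h^2J(d)^{1/2}\prec\epsilon\sigma.$$
With (14), this proves the first claim.

Next, (13) gives
$$R_n/\zeta^2=\|r+q+G-G_K-d\|_n^2=\|r\|^2+O_\prec(\epsilon\sigma^2).$$
Finally, on $[h_\circ,\bar h]$, (14) and the bound on $J(d)$ give $P_n/\zeta^2=J(G_K+d)=\|G''\|_2^2+O_\prec(\epsilon)$. There, $\|G''\|_2^2=P_F+O_\prec(n^{-1/2})$. ∎

**Proposition A.5.** *Let $\Delta:=\epsilon+(h+\sqrt{hm})/(1+m)$. Then $\Delta$ and $\sqrt h/(1+m)$ are polynomially small. Uniformly on $\mathcal H_n$, $R_n=(\alpha h/n+B)(1+o_p(1))$ and*
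$$4\rho_n-1=\frac{DN+(4\rho_F-1)\,m}{\alpha+m}+O_\prec(\Delta).\tag{15}$$

*Proof.* Since $m\ge cnh^7$, we have $h/(1+m)\le Cn^{-1/8}$. This gives the first claim.

Let $\phi:=R_n/\zeta^2-\frac hn(\alpha+N)-B$. Lemmas A.3 and A.4 give $\phi\prec\Delta\sigma^2$, and hence the claim on $R_n$. By (2) and (9), $D^j\phi\prec\sigma^2$ for every $j$.

On an interval of fixed length in $\log h$, the quantities $\sigma$ and $\Delta$ vary by bounded factors. On such an interval, the Landau–Kolmogorov inequality reads
$$\|D\phi\|_\infty\le C_j\big(\|\phi\|_\infty+\|\phi\|_\infty^{1-1/j}\|D^j\phi\|_\infty^{1/j}\big).$$
So $D\phi\prec\Delta^{1-1/j}\sigma^2$ for every $j$. As $\Delta\ge cn^{-1/4}$, this means $D\phi\prec\Delta\sigma^2$. Since $DB=4\rho_FB$, we obtain
$$4\rho_n-1=\frac{DR_n-R_n}{R_n}=\frac{DN+(4\rho_F-1)m+O_\prec((1+m)\Delta)}{\alpha+m+O_\prec(\sqrt h+(1+m)\Delta)}.$$
The relative error in the denominator is polynomially small, and $\sqrt h(\sqrt h+m)/(1+m)^2\le\Delta$. This gives (15). ∎

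### A.5. Proofs of the main results

*Proof of Lemma 3.2.* The process $x\mapsto e^{-x/2}\mathbb G(e^x)$ is a non-degenerate Gaussian moving average, hence stationary and ergodic. So $\mathbb G(u)<-\sqrt u$ for arbitrarily small $u$, and the infimum is negative.

By self-similarity, $\mathbb E\sup_{[u,2u]}|\mathbb G|=C\sqrt u$. Summing over dyadic intervals shows that $\mathbb G(u)+u^{2s-1}$ tends to $0$ at $0$ and to $\infty$ at $\infty$, almost surely. The infimum is therefore attained.

A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely has at most one minimiser (Kim and Pollard, 1990, Lemma 2.6). This applies because $\operatorname{Var}\mathbb G(u)$ is strictly increasing.

Finally, $U_s=u$ forces $\mathbb G'(u)=-(2s-1)u^{2s-2}$. This has probability zero, as $\mathbb G'(u)$ is a non-degenerate Gaussian variable. ∎

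*Proof of Theorem 3.3.* By Lemma 3.1, fix $h_\circ<\bar h$ such that $\rho_F\ge1/2$ on $(0,h_\circ]$. On $[h_\circ,\bar h]$ we have $m\asymp n$. So Lemma A.4, Proposition A.5 and (2) give
$$V_n=V_F+O_\prec(n^{-1/6})\quad\text{on }[h_\circ,\bar h].\tag{16}$$

*Part ii).* By (15), $V_n\ge\rho_n\ge1/4-o_p(1)$ uniformly for $h\le h_\circ$. The infimum $v_F<1/4$ is attained in $(h_\circ,\bar h]$. By (16), $\hat h>h_\circ$ with probability tending to one. On that event, Lemma A.4 and the monotonicity of $B$ give
$$\|\hat F_{\hat h}-F\|^2=B(\hat h)+o_p(1)\ge B(h_\circ)+o_p(1).$$

*Part i).* We have $h_n\ge cn^{-2/7}$, so $O_\prec(n^{-1/6})=o_p(\sqrt{h_n})$. By the definition of $h_n$,
$$(2s-1)\,m(h_nu)\sim\tau\sqrt{h_n}\,u^{2s-1},$$
locally uniformly in $u$. Set
$$Z_n(u):=\frac{\alpha}{\tau\sqrt{h_n}}\big(4V_n(h_nu)-1\big).$$
We examine five ranges of $h$, for a large constant $L$.

1. **$h_n/L\le h\le Lh_n$.** Here $\Delta\le C(h_n^{3/4}+n^{-1/6})$. Since $P_n(h)\ge P_n(\bar h)\to P_F(\bar h)>0$ in probability, (2) gives $\theta_n=O_p(1/(nh_n^3))=O_p(n^{-1/7})$. Thus $0\le V_n-\rho_n\le\theta_n^2/(2\rho_n)=o_p(\sqrt{h_n})$. By (15) and Lemma A.2, $Z_n$ converges in law to $\mathbb G(u)+u^{2s-1}$ in $C[1/L,L]$.

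2. **$h\le n^{-1/3}$**, if $\mathcal H_n$ reaches that far. By (15), $\rho_n\to1/4$ uniformly. By (2) and Proposition A.5, with probability tending to one,
$$P_n(h)=P_n(\bar h)+\int_h^{\bar h}\frac{DR_n(x)}{x^5}\,dx\le C+C\int_h^{\bar h}\frac{x/n+x^5}{x^5}\,dx\le\frac C{nh^3}.$$
Thus $h^4P_n\le CR_n$ and $\theta_n\ge c$. So $V_n\ge1/4+c'$ throughout this range.

3. **$n^{-1/3}\le h\le h_n/L$.** Here (15) gives $4V_n-1\ge-|DN|/\alpha-o_p(\sqrt{h_n})$. Summing (9) over dyadic intervals gives $\mathbb E\sup_{h\le h_n/L}|DN|\le C\sqrt{h_n/L}$.

4. **$Lh_n\le h\le h_\circ$.** Here $m\ge c\sqrt{h_n}(h/h_n)^4$. So (9) gives $\mathbb E\sup|DN|/m\le CL^{-7/2}$. Also, $h/m\le C\sqrt{h_n}$ and $\epsilon/m\le Cn^{-1/6}/\sqrt{h_n}$, so $\Delta(\alpha+m)/m$ is polynomially small. Since $4\rho_F-1\ge1$, (15) shows that $V_n>1/4$ throughout this range, with probability at least $1-CL^{-7/2}-o(1)$.

5. **$h_\circ\le h\le\bar h$.** By (16) and $v_F\ge1/4$, we have $4V_n-1\ge-o_p(\sqrt{h_n})$.

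Ranges 2 to 5 show that, for every $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_n\mathbb P\Big(\inf_{u\notin[1/L,L]}Z_n(u)<-\varepsilon\Big)=0,$$
where $u$ is restricted to $h_nu\in\mathcal H_n$. The limit process in range 1 has a negative minimum, by Lemma 3.2. Hence $\hat h/h_n$ is tight in $(0,\infty)$.

Tight minimisers of processes converging in law on compact sets converge to the minimiser of the continuous limit, when the latter is unique (van der Vaart and Wellner, 1996, Theorem 3.2.2). This proves i). ∎

*Proof of Corollary 3.4.* Write
$$\hat F_h/\zeta=F+n^{-1/2}S_h\xi-T_hF+\tilde d,\qquad\tilde d:=\hat F_h/\zeta-S_hY.$$
By (3), (5) and Lemma A.4,
$$\sqrt{nh}\,\|(\tilde d-T_hF)'\|_2+\sqrt n\,\|\tilde d-T_hF\|_\infty\le C\sqrt m+O_\prec\big(\epsilon\sqrt{1+m}\big).\tag{17}$$
On $[h_n/L,Lh_n]$, the right side tends to zero uniformly in probability. By (8) and (12), it follows that, uniformly on this interval,
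$$nh\|\hat F_h'-f\|_2^2\xrightarrow{P}\nu I_{5/4},\qquad\sqrt n\|\hat F_h-F_n\|_\infty\xrightarrow{P}0.$$
Theorem 3.3 concludes. ∎

*Proof of Proposition 3.5.* Part i) follows from Lemma 3.1.

*Part ii).* For fixed $h$, $V_F(h)$ is continuous in $f\in\mathcal F$ for the supremum norm. So the set is open.

For density, let $k\to\infty$ and put
$$\chi(x)=\sin2\pi kx,\qquad\varepsilon=k^{-9/4},\qquad h=k^{-19/20},\qquad F^{[k]}=F+\varepsilon\chi.$$
The densities $f_k$ of $F^{[k]}$ belong to $\mathcal F$ for large $k$, and tend to $f$ in $C^1$. In the rest of this paragraph, all norms and operators use the weight $f_k$. Identity (4) still gives $|T_hF|_h\le Ch^{5/2}=o(\varepsilon)$. One integration by parts and (3) give $|\langle\chi,g\rangle|\le C|g|_h/(kh)$, so $|S_h\chi|_h\to0$. The residual $r=T_hF+\varepsilon\chi-\varepsilon S_h\chi$ therefore satisfies $\|r\|\asymp\varepsilon$ and $|S_hr|_h=o(\varepsilon)$. By the spectral form,
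$$\rho_{F^{[k]}}(h)=\frac{2\langle r,S_hr\rangle}{\|r\|^2}=\frac{2|S_hr|_h^2}{\|r\|^2}\to0.$$
Since $\varepsilon/h^2\to0$, we also have $P_{F^{[k]}}(h)\to\|f'\|_2^2$, and then $\theta_{F^{[k]}}(h)\to0$ by (2). So $V_{F^{[k]}}(h)\to0$.

*Part iii).* The Poincaré–Wirtinger inequality, applied twice, gives $\mu_1\ge\pi^4/\|f\|_\infty$. By the spectral form, $\theta_F$ is a weighted mean of the $2t_k$. Hence $\theta_F\ge2t_1\ge1/4$ when $\lambda\mu_1\ge1/7$.

Let $\mathrm{Av}$ denote the mean with weights proportional to $\mu_k^2z_k^2$. Since $AF=f'''/f\in H^2$, the hypothesis gives $\mathrm{Av}(\mu)=\|(f'''/f)''\|_2^2/b\le49\mu_1$. Chebyshev's association inequality and Jensen's inequality yield
$$\rho_F=\frac{2\,\mathrm{Av}\big((1-t)^3\big)}{\mathrm{Av}\big((1-t)^2\big)}\ge2\,\mathrm{Av}(1-t)\ge\frac2{1+49\lambda\mu_1}.$$
This is at least $1/4$ when $\lambda\mu_1\le1/7$. ∎

*Proof of Proposition 4.1.* Since $F_n=n^{-1}\sum_i\mathbb 1_{X_i}$,
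$$\mathbb E\|S_hF_n-F\|^2=B+\frac1n\Big(\int\|S_h\mathbb 1_y\|^2dF(y)-\|S_hF\|^2\Big).$$
For every $\phi\in L^2$,
$$\|S_h\phi\|^2=\|\phi\|^2-\|T_h\phi\|^2-2h^4\|(S_h\phi)''\|_2^2.$$
By (6), the integral equals $1/2-5\alpha h/3+O(h^2)$. Also, $\|S_hF\|^2=1/3+O(h^4)$. This proves the expansion for $S_hF_n$.

In the stated range, $m\asymp1$ and $h\ge cn^{-1/4}$. Lemma A.4 and (8) give $\|\hat F_h-S_hF_n\|\prec n^{-1/6}\sqrt{h/n}$, while $\|S_hF_n-F\|\prec n^{-1/2}$. The two squared errors therefore differ by $O_\prec(n^{-1/24}h/n)$.

It remains to control the exceptional event. Comparing with $G=0$ in (1) gives $\|\hat F_h''\|_2\le h^{-2}$ and $|\hat F_h(X_i)|\le1+\sqrt n$. So $\|\hat F_h\|_\infty\le Cn^C/(X_{(n)}-X_{(1)})$. The fourth moment of the inverse range is bounded for $n\ge6$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(h/n)$. ∎

*Proof of Theorem 4.2.* Fix $L$. By (15) and Lemma 3.1, uniformly for $h\in\mathcal H_n$ with $h\le Lh_n^*$,
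$$4\rho_n-1=\frac{(2s-1)\,bnh^{2s-1}}{\alpha+bnh^{2s-1}}+o_p(1).$$
The main term is strictly increasing in $bnh^{2s-1}$, and equals $1$ when this quantity is $\alpha/(2s-2)$. Hence $bn\tilde h^{2s-1}\to\alpha/(2s-2)$ in probability. Since $bn(h_n^*)^{2s-1}=5\alpha/(6s)$, the first claim follows. The second follows from (8), (12) and (17), with $m\asymp1$. ∎
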